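# Minimum density power divergence estimation for independent non-homogeneous observations: one derivative and a sharp moment exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** The limit theorem of Ghosh and Basu (2013) for roots of the minimum density power divergence equation assumes three derivatives and an integrable envelope. For a parameter of fixed dimension $p$, we obtain a consistent, asymptotically normal root, which is also a local minimizer, from one derivative. The estimating function need only be continuous in $q$-th mean, in an averaged sense, for some $q\ge2$ with $q>p-1$. We also assume a Lindeberg condition, a linear expansion of the mean, and well-conditioned sandwich matrices with standard errors tending to zero. The original theorem needs a conditioning assumption as well, and is false without one. The exponent is sharp: when $p\ge3$ and $q=p-1$, a triangular array can have no root, and a fixed i.i.d. model can have no local minimizer. For correctly specified models with positive tuning parameter whose irregular part involves $d$ linear indices, the sharp condition on $q\ge2$ becomes $q>\min(d,p-1)$. We apply this to linear regression with a known, possibly non-smooth, error density.

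**AMS 2000 subject classifications:** Primary 62F12; secondary 62F35, 62J05.

**Keywords and phrases:** Density power divergence, asymptotic normality, local minimizer, Morrey inequality.

## 1. Introduction

Basu et al. (1998) [1] proposed the density power divergence (DPD) as a basis for robust estimation. Ghosh and Basu (2013) [3] extended the method to independent observations whose distributions differ but share a parameter. Their Theorem 3.1 asserts that the estimating equation has a consistent and asymptotically normal sequence of roots. It assumes a common support, three derivatives with a dominated third derivative, and a parameter value that fits every observation best. These assumptions, labelled (A1)–(A7) in [3], remain in use; see Ghosh and Basu (2016) [4] and Goswami and Mondal (2026) [5].

There are two established ways to relax such smoothness conditions. One assumes a square-integrable Lipschitz envelope, as in van der Vaart (1998 [12], Theorem 5.23). Juárez and Schucany (2006) [9] applied it to the minimum DPD estimator for i.i.d. data. The other is the likelihood theory of Ibragimov and Has'minskii (1981) [7]. It needs no envelope, but its continuity criterion requires a moment exponent larger than the dimension $p$. Second moments then suffice only for $p=1$, a case also studied by Le Cam (1970) [10] and Hájek (1972) [6]. Both methods control the objective function uniformly on a neighbourhood.

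We show that the correct exponent for the conclusion of [3] is $p-1$. A local minimum can be trapped by controlling the objective function on the faces of a small box and at one interior point. In particular, second moments suffice for two parameters. Uniform approximation cannot reach this conclusion. With moments of order $p$, good local minimizers exist, yet the minimizer over every fixed compact neighbourhood can be inconsistent.

Several tools are borrowed. Applying a Sobolev inequality on hypersurfaces is a familiar device in geometric function theory; see Gehring (1962) [2] and Manfredi (1994) [11]. Chaining with random Hölder constants goes back to Jain and Marcus (1975) [8], and working with fractional powers of densities follows [7]. Our sharpness examples rest on the classical fact that points of $\mathbb R^m$, $m\ge2$, have zero $m$-capacity. To our knowledge, the resulting statistical thresholds are new.

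Section 2 fixes the notation and Section 3 states the limit theorems. Section 4 shows that their exponents are sharp. Section 5 treats linear regression, and Section 6 records what remains open. All proofs are in the Appendix.

## 2. The minimum DPD estimator for non-homogeneous data

Let $Y_1,\dots,Y_n$ be independent, with densities $g_i$ relative to a $\sigma$-finite measure $\mu$. We model $g_i$ by $f_{i,\theta}=f_i(\cdot;\theta)$, $\theta\in\Theta\subset\mathbb R^p$. The dimension $p$ and the tuning parameter $\alpha$ are fixed, but the densities may depend on $n$. For $\alpha>0$,
$$d_\alpha(g,f)=\int\Big\{f^{1+\alpha}-\Big(1+\frac1\alpha\Big)f^\alpha g+\frac1\alpha g^{1+\alpha}\Big\}d\mu ,$$
and the objective function of [3] is
$$H_n(\theta)=\frac1n\sum_{i=1}^nV_i(Y_i;\theta),\qquad V_i(y;\theta)=\int f_{i,\theta}^{1+\alpha}d\mu-\Big(1+\frac1\alpha\Big)f_i(y;\theta)^\alpha .$$
For $\alpha=0$ take $V_i=-\ln f_i$. Put $\psi_i(\theta)=\nabla V_i(Y_i;\theta)/(1+\alpha)$ and $\bar\psi_i=\psi_i-E\psi_i$. The estimating equation is
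$$\sum_{i=1}^n\psi_i(\theta)=0.\tag{2.1}$$

Let $\theta^g$ be the target value, which may depend on $n$. Let $\Omega_n=n^{-1}\sum_i\operatorname{Var}\psi_i(\theta^g)$; this is the normalization in formula (3.6) of [3]. Let $\Psi_n$ be the symmetric matrix appearing in (B3) below. In smooth models it is $n^{-1}\sum_iE\nabla\psi_i(\theta^g)$. Write
$$\sigma_n^2=\|\Omega_n\|,\qquad \lambda_n=\|\Psi_n\|,\qquad\delta_n=\sigma_n/(\lambda_n\sqrt n).$$
The conclusion we seek is
$$\hat\theta_n-\theta^g=-\Psi_n^{-1}\frac1n\sum_{i=1}^n\bar\psi_i(\theta^g)+o_P(\delta_n),\qquad \Omega_n^{-1/2}\Psi_n\sqrt n(\hat\theta_n-\theta^g)\xrightarrow{\mathcal D}N_p(0,I_p).\tag{2.2}$$

A *sequence of local minimizers* is a measurable sequence that, with probability tending to one, is an interior local minimizer of $H_n$. We write $\operatorname{Av}_B$ for the Lebesgue average over $B$. The letter $C$ denotes constants that do not depend on $n$.

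## 3. Asymptotic properties

### 3.1. Arbitrary true distributions

Fix $q\ge2$, and let $\omega_{n,M}$ be the open ball with centre $\theta^g$ and radius $M\delta_n$. The following conditions are to hold for every fixed $M>0$.

**(B1)** $\Psi_n$ and $\Omega_n$ are positive definite with bounded condition numbers, and $\delta_n\to0$.

**(B2)** For large $n$, $\omega_{n,M}\subset\Theta$, each $V_i(Y_i;\cdot)$ is almost surely continuously differentiable on $\omega_{n,M}$, and $E|\psi_i(\theta)|<\infty$ there.

**(B3)** $\displaystyle\operatorname{Av}_{\omega_{n,M}}\Big|\frac{\sqrt n}{\sigma_n}\Big\{\frac1n\sum_iE\psi_i(\theta)-\Psi_n(\theta-\theta^g)\Big\}\Big|^q\to0.$

**(B4)** On $\omega_{n,M}$ we have $|\bar\psi_i(\theta)-\bar\psi_i(\theta^g)|\le\sigma_n\{a_i(\theta)+\sqrt n\,r_i\}$. Here $a_i(\theta)$ and $r_i$ are nonnegative measurable functions of $(Y_i,\theta)$ and $Y_i$ respectively, possibly depending on $n$ and $M$, such that
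$$\operatorname{Av}_{\omega_{n,M}}\frac1n\sum_iE\,a_i(\theta)^q\to0,\qquad\sum_iE\min(r_i,r_i^2)\to0 .$$

**(B5)** For all $\epsilon>0$, $\ (n\sigma_n^2)^{-1}\sum_iE\big[|\bar\psi_i(\theta^g)|^2I(|\bar\psi_i(\theta^g)|>\epsilon\sigma_n\sqrt n)\big]\to0$.

**Theorem 3.1.** *Let $\alpha\ge0$, and let (B1)–(B5) hold for some $q\ge2$ with $q>p-1$. Then there is a sequence of local minimizers of $H_n$, hence of roots of (2.1), that is consistent and satisfies (2.2).*

**Proposition 3.2.** *Suppose that the hypotheses of Theorem 3.1 of [3] hold and that $\Psi_n,\Omega_n$ have bounded condition numbers. Then (B1)–(B5) hold for every $q\ge2$.*

No bound on condition numbers is stated in [3]. However, the last step of the proof there multiplies a negligible matrix by $\Omega_n^{-1/2}$, and Proposition 4.3 shows that the theorem fails without some such restriction.

**Remark 3.1.** With $r_i=0$, condition (B4) is continuity in $q$-th mean, and no supremum over $\theta$ appears inside an expectation. The term $r_i$ accommodates envelope conditions. For example, in a fixed i.i.d. model satisfying (B1) and (B2), a square-integrable local envelope for $\psi_1$ gives (B4) with $a_i=0$, by dominated convergence. Condition (B3) involves only the average of the means, so the observations need not have a common best fitting parameter.

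### 3.2. Correctly specified models

At the model, the expansion of the mean can be deduced from first-order conditions, and the support may move with $\theta$. The exponent can also be made independent of $p$.

Let $\alpha>0$ and $g_i=f_{i,\theta_0}$. Here $\theta^g=\theta_0$ is a fixed point of a bounded, convex, open set $\omega\subset\Theta$. Fix $q\ge2$ and $d\in\{1,\dots,p\}$.

**(C1)** Each $f_i(y;\cdot)$ is continuous on $\omega$. There is a jointly measurable score $u_{i,\theta}(y)$, equal to zero where $f_{i,\theta}(y)=0$, such that
$$\ln f_i(y;\theta+h)-\ln f_i(y;\theta)=\int_0^1h^Tu_{i,\theta+sh}(y)\,ds$$
on every segment of $\omega$ along which $f_i(y;\cdot)>0$.

**(C2)** On $\omega$, $f_i(y;\theta)=\phi_i(y;\theta)\,k_i(y;A_i(y)\theta)$. Here $A_i(y)$ is a $d\times p$ matrix, $\phi_i>0$, and $\ln\phi_i(y;\cdot)$ is Lipschitz uniformly in $n,i,y$.

**(C3)** $\displaystyle\sup_n\sup_{\theta\in\omega}\frac1n\sum_i\int(1+|u_{i,\theta}|)^qf_{i,\theta}^{1+q\alpha}d\mu<\infty$.

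**(C4)** For $c=(1+\alpha)/2$ and $c=\alpha+1/2$, and for all $M,\epsilon>0$,
$$\sup_{|h|\le M/\sqrt n}\sum_i\int\big(f_{i,\theta_0+h}^c-f_{i,\theta_0}^c-c\,h^Tu_{i,\theta_0}f_{i,\theta_0}^c\big)^2d\mu\to0,$$
$$\frac1n\sum_i\int|u_{i,\theta_0}|^2f_{i,\theta_0}^{2c}\,I\big(|u_{i,\theta_0}|(1+f_{i,\theta_0}^\alpha)>\epsilon\sqrt n\big)d\mu\to0 .$$

**(C5)** Define $\psi_i(\theta_0)=\int u_{i,\theta_0}f_{i,\theta_0}^{1+\alpha}d\mu-(u_{i,\theta_0}f_{i,\theta_0}^\alpha)(Y_i)$ and $\Psi_n=n^{-1}\sum_i\int u_{i,\theta_0}u_{i,\theta_0}^Tf_{i,\theta_0}^{1+\alpha}d\mu$. The eigenvalues of $\Psi_n$ and $\Omega_n$ are bounded away from $0$ and $\infty$.

Condition (C2) always holds with $d=p$. It holds with $d=1$ when each density depends on one linear predictor.

**Theorem 3.3.** *Let $\alpha>0$ and $g_i=f_{i,\theta_0}$, and assume (C1)–(C5) with $q\ge2$.*

*(i) If $q>\min(d,p-1)$, there is a sequence of local minimizers of $H_n$ satisfying (2.2).*

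*(ii) Let $q>d$. Let $K\subset\omega$ be a compact neighbourhood of $\theta_0$ such that, for some $c_K>0$ and all large $n$,*
$$\frac1n\sum_id_\alpha(f_{i,\theta_0},f_{i,\theta})\ge c_K|\theta-\theta_0|^2,\qquad\theta\in K.\tag{3.1}$$
*Then every measurable minimizer of $H_n$ over $K$ satisfies (2.2).*

For a fixed, identifiable i.i.d. model satisfying (C1)–(C5), condition (3.1) holds on every such $K$; see Section A.3. When $q=2$ is admissible, the hypotheses reduce to little more than continuity of the integrals in the limiting covariance.

**Corollary 3.4.** *Let $\alpha>0$, and let the $Y_i$ be i.i.d. from $f_{\theta_0}$ in a fixed family satisfying (C1). Suppose that $p\le2$, or that (C2) holds with $d=1$. Assume that:*

- *$u_\theta(y)$ is continuous at $\theta_0$ for almost every $y$ with $f_{\theta_0}(y)>0$;*
- *$\int|u_\theta|^2f_\theta^{1+\alpha}d\mu$ and $\int|u_\theta|^2f_\theta^{1+2\alpha}d\mu$ are finite and continuous at $\theta_0$;*
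- *$\int f_{\theta_0}^{1+2\alpha}d\mu<\infty$, and $\Omega_n=\Omega$ is nonsingular.*

*Then there is a sequence of local minimizers satisfying (2.2).*

## 4. Sharpness of the conditions

The first result shows that the strict inequality in Theorem 3.1 is needed even for the existence of a root.

**Theorem 4.1.** *Let $\alpha\ge0$ and $p\ge3$. There is a correctly specified triangular array of models, identifiable and infinitely differentiable on a fixed open cube $\Theta$, that satisfies (B1)–(B5) with $q=p-1$. With probability tending to one, its equation (2.1) has no root in $\Theta$.*

That construction uses the averaging over $\theta$ in (B3) and (B4). The next one does not. It is a single i.i.d. model whose moments are bounded uniformly in $\theta$.

**Theorem 4.2.** *Let $\alpha>0$, and let $2\le m\le p$ be integers. There is an identifiable family of positive densities, infinitely differentiable in $\theta\in\Theta=(1/3,2/3)^p$, with the following properties under i.i.d. sampling from any $f_{\theta_0}$.*

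*(i) Conditions (B1)–(B5) and (C1)–(C5) hold with $q=d=m$, even with suprema in place of the averages over $\theta$.*

*(ii) The minimizer of $H_n$ over any compact neighbourhood of $\theta_0$ in $\Theta$ is inconsistent.*

*(iii) If $m\le p-1$, then with probability tending to one $H_n$ has no local minimizer in $\Theta$.*

Taking $m=\min(d,p-1)$ shows that the inequality in Theorem 3.3(i) cannot be weakened whenever it excludes $q=2$. Taking $m=d$ does the same for Theorem 3.3(ii). For $m=p$, asymptotically normal local minimizers coexist with an inconsistent minimizer over every compact neighbourhood.

**Proposition 4.3.** *There is a model with $\alpha=1$ and $p=2$ that satisfies all the stated hypotheses of Theorem 3.1 of [3], and whose only root satisfies $|\Omega_n^{-1/2}\Psi_n\sqrt n(\hat\theta_n-\theta^g)|\to\infty$ in probability. In this model $\Psi_n=I_2$, and the condition number of $\Omega_n$ is unbounded.*

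## 5. Application: Linear regression with non-smooth errors

Let $Y_i=x_i^T\beta+\sigma e_i$, with fixed $x_i\in\mathbb R^{p-1}$ and unknown $\theta=(\beta,\sigma)$. The $e_i$ are i.i.d. with a known Lebesgue density $f$. Assume that the design matrix $X$ has full column rank, and put $h_n=\max_ix_i^T(X^TX)^{-1}x_i$.

Assume that $f^{(1+\alpha)/2}$ is locally absolutely continuous. Let $\varphi$ be a finite Borel version of $-f'/f$ on $\{f>0\}$, and zero elsewhere. Our only other condition on $f$ is that the integrals defining $\Psi_n$ converge:
$$\int(1+z^2)\varphi(z)^2f(z)^{1+\alpha}dz<\infty.\tag{5.1}$$

**Theorem 5.1.** *Let $\alpha>0$, let this model be correctly specified, and assume (5.1). Define $\Psi_n$ and $\Omega_n$ as in (C5).*

*(i) If $h_n\to0$, there is a sequence of local minimizers with $\Omega_n^{-1/2}\Psi_n\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{\mathcal D}N_p(0,I_p)$.*

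*(ii) If $nh_n=O(1)$, then $H_n$ attains its minimum over $\mathbb R^{p-1}\times(0,\infty)$ with probability tending to one. Every measurable global minimizer has the limit in (i).*

Theorem 6.2 of [3] treats normal errors and some sequence of roots, under design conditions that include $nh_n=O(1)$. Theorem 5.1 also covers the cusped densities proportional to $\exp(-|z|^\kappa)$ with $1/2<\kappa\le1$. It covers gamma errors of shape $\kappa>1+1/(1+\alpha)$ as well. For these the support moves with $\beta$, and the Fisher information is infinite when $\kappa\le2$.

## 6. Concluding remarks

Under the first-order conditions of Section 3.1, the moment exponent for the existence of an asymptotically normal root is $p-1$. Like the theorem of [3], Theorems 3.1 and 3.3(i) are existence statements. We identify the good estimator as an actual minimizer only under the conditions of Theorems 3.3(ii) and 5.1(ii).

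Theorem 4.2 excludes local minimizers but not saddle points. We do not know whether a fixed i.i.d. model satisfying our conditions uniformly in $\theta$, with $q=p-1$, can fail to have any asymptotically normal root.

## Appendix A: Proofs of the results

### A.1. Trapping a local minimum

We use Morrey's inequality in the following form. Let $B$ be a $k$-dimensional ball or cube of radius $\delta$, and let $q>k$. Suppose that $|w(x)-w(x')|\le\int_{[x,x']}\Gamma$ for all $x,x'\in B$, where the integral is with respect to arc length. Then
$$|w(x)-w(x')|\le C_{k,q}\,\delta\,(|x-x'|/\delta)^{1-k/q}(\operatorname{Av}_B\Gamma^q)^{1/q}.\tag{A.1}$$
The usual proof needs only the segment inequality. With $r=|x-x'|$, polar coordinates bound the distance from $w(x)$ to the average of $w$ over $B\cap B(x,r)$ by $C\int_{B\cap B(x,2r)}\Gamma(z)|z-x|^{1-k}dz$. The same bound centred at $x'$ holds for $w(x')$, and Hölder's inequality gives (A.1).

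**Lemma A.1.** *Let $F_n$ be random continuous functions on balls that exhaust $\mathbb R^p$. Let $S_n$ be symmetric matrices with eigenvalues in $[\kappa,1/\kappa]$ for some $\kappa>0$, let $Z_n=O_P(1)$, and put*
$$\Delta_n(t)=F_n(t)-\tfrac12t^TS_nt+t^TS_nZ_n .$$
*Suppose that one of the following holds.*

*(a) $F_n$ is continuously differentiable and, for some $q\ge2$ with $q>p-1$, $\int_{|t|<M}|\nabla\Delta_n|^q\to0$ in probability for every $M$.*

*(b) $\sup_D|\Delta_n|\to0$ in probability for every compact subset $D$ of every hyperplane.*

*Then there is a sequence of local minimizers $t_n$ of $F_n$ with $t_n-Z_n=o_P(1)$.*

*Proof.* Fix $h>0$. We claim that, with probability tending to one, there are a box $R=\prod_j[a_j,b_j]$ and a point $t^*$ with
$$Z_{nj}-a_j,\ b_j-Z_{nj}\in[h,2h],\qquad|t^*-Z_n|\le\kappa h/2,\qquad\sup_{\partial R}|\Delta_n-\Delta_n(t^*)|<\kappa h^2/4 .$$
By tightness it suffices to work on the event $|Z_n|\le M$.

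In case (b), choose $a_j,b_j\in h\mathbb Z$, and choose $t^*$ in a fixed lattice of mesh $\kappa h/\sqrt p$. Only finitely many faces and points can occur, so the claim follows.

In case (a), let $U=Z_n+[-2h,2h]^p$ and $v=\Delta_n-\operatorname{Av}_U\Delta_n$. Poincaré's inequality gives $\varepsilon_n:=\int_U(|v|^q+|\nabla v|^q)=o_P(1)$. By Fubini's theorem, we can choose $a_j,b_j$ in the required ranges so that the corresponding integral over each slice $U\cap\{t_j=a_j\}$ and $U\cap\{t_j=b_j\}$ is at most $\varepsilon_n/h$. These slices have dimension $p-1<q$. By (A.1), $|v|\le C_h\varepsilon_n^{1/q}$ on them; for $p=1$ this is immediate. By averaging, a bound of the same form holds at some $t^*$ within $\kappa h/2$ of $Z_n$. This proves the claim.

Up to an additive constant, $F_n=Q_n+\Delta_n$, where $Q_n(t)=\frac12(t-Z_n)^TS_n(t-Z_n)$. We have $Q_n\ge\kappa h^2/2$ on $\partial R$ and $Q_n(t^*)\le\kappa h^2/8$. Hence $\min_RF_n<\min_{\partial R}F_n$.

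By continuity, this strict inequality also holds for a nearby box with rational vertices. Thus, for each $\epsilon>0$, with probability tending to one some rational box in $B(Z_n,\epsilon)$ has this property. The same is true for a sequence $\epsilon_n\to0$ that decreases slowly enough. Take the first such box in a fixed enumeration, and let $t_n$ be the lexicographically least minimizer in it. Put $t_n=0$ if there is no such box. This choice is measurable and has the stated properties. □

### A.2. Proofs of Theorem 3.1 and Proposition 3.2

*Proof of Theorem 3.1.* Put $\theta_t=\theta^g+\delta_nt$ and $S_n=\Psi_n/\lambda_n$, and define
$$F_n(t)=\frac{n\lambda_n\{H_n(\theta_t)-H_n(\theta^g)\}}{(1+\alpha)\sigma_n^2},\qquad Z_n=-S_n^{-1}\frac{\sum_i\bar\psi_i(\theta^g)}{\sigma_n\sqrt n}=O_P(1).$$
With $\zeta_i(t)=\{\bar\psi_i(\theta_t)-\bar\psi_i(\theta^g)\}/(\sigma_n\sqrt n)$, we have
$$\nabla\Delta_n(t)=\sum_i\zeta_i(t)+\frac{\sqrt n}{\sigma_n}\Big\{\frac1n\sum_iE\psi_i(\theta_t)-\Psi_n(\theta_t-\theta^g)\Big\}.$$
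The last term tends to zero in $L^q(|t|<M)$ by (B3).

By (B4), radial truncation gives a decomposition $\zeta_i=\zeta_i'+\zeta_i''$ with
$$|\zeta_i'(t)|\le n^{-1/2}a_i(\theta_t)+r_iI(r_i\le1),\qquad|\zeta_i''(t)|\le r_iI(r_i>1).$$
Since $E\zeta_i=0$, we may centre both parts. Write $\varepsilon_n=\sum_iE\min(r_i,r_i^2)$ and $A_n(t)=n^{-1}\sum_iEa_i(\theta_t)^q$. The sum $\sum_i(\zeta_i''-E\zeta_i'')$ is bounded, uniformly in $t$, by a variable with mean at most $2\varepsilon_n$. For the other part, Rosenthal's and Jensen's inequalities give
$$E\Big|\sum_i(\zeta_i'-E\zeta_i')(t)\Big|^q\le C\Big\{\Big(\sum_iE|\zeta_i'(t)|^2\Big)^{q/2}+\sum_iE|\zeta_i'(t)|^q\Big\}\le C\{A_n(t)+\varepsilon_n^{q/2}+\varepsilon_n\}.$$
The integral of the right side over $|t|<M$ tends to zero.

Lemma A.1(a) now gives local minimizers $\hat\theta_n=\theta^g+\delta_nZ_n+o_P(\delta_n)$. This proves consistency and the expansion in (2.2). By (B1), $\sqrt n\,\delta_n\|\Omega_n^{-1/2}\Psi_n\|=O(1)$. The normal limit therefore follows from (B5) and the Lindeberg–Feller theorem. □

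*Proof of Proposition 3.2.* The smoothness assumptions of [3] give the differentiability in (B2), and (A7) gives (B5). In that setting $E\psi_i(\theta^g)=0$, and (A4) gives $\lambda_n\ge\lambda_0>0$.

The uniform integrability in (A6) implies that $n^{-1}\sum_i\psi_i(\theta^g)\to0$ in probability. This average is asymptotically normal on the scale $\sigma_n/\sqrt n$. Hence $\sigma_n/\sqrt n\to0$ and $\delta_n\to0$, which completes (B1).

By (A5), there are variables $M_i$ with $n^{-1}\sum_iEM_i=O(1)$ and
$$|\psi_i(\theta)-\psi_i(\theta^g)-\nabla\psi_i(\theta^g)(\theta-\theta^g)|\le M_i|\theta-\theta^g|^2 .$$
This gives the integrability in (B2). It also gives (B3), because $\delta_n^2=o(\sigma_n/\sqrt n)$. The inequality in (B4) holds with $a_i=0$ and $r_i=X_i/n$, where
$$X_i=C\{\|\nabla\psi_i(\theta^g)-E\nabla\psi_i(\theta^g)\|+\delta_n(M_i+EM_i)\}.$$
Finally, $\sum_iE\min(r_i,r_i^2)\le N^2/n+n^{-1}\sum_iE[X_iI(X_i>N)]$ for every $N$. By (A6) and $\delta_n\to0$, this tends to zero as $n\to\infty$ and then $N\to\infty$. □

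### A.3. Proofs of Theorem 3.3 and Corollary 3.4

By (C1) and Scheffé's lemma, $\theta\mapsto f_{i,\theta}$ is continuous in $L^1$. For fixed $n$ it is bounded in $L^{1+q\alpha}$ by (C3), so it is continuous in $L^{1+\alpha}$. Thus $H_n$ and $d_\alpha(f_{i,\theta_0},f_{i,\theta})$ are finite and continuous on $\omega$.

Put $\rho_i(\theta)=f_i(Y_i;\theta)^\alpha-f_i(Y_i;\theta_0)^\alpha$ and $G_n=\sum_i(\rho_i-E\rho_i)$. Then
$$n\{H_n(\theta)-H_n(\theta_0)\}=\sum_id_\alpha(f_{i,\theta_0},f_{i,\theta})-\frac{1+\alpha}{\alpha}G_n(\theta).\tag{A.2}$$

For every $c>0$, condition (C1) gives, pointwise in $y$,
$$|f_{i,\theta}^c-f_{i,\theta'}^c|\le c\int_{[\theta,\theta']}|u_i|f_i^c .\tag{A.3}$$
If the density has zeros on the segment, this follows by integrating from each endpoint to the nearest zero.

**Lemma A.2.** *Let $T_n=-n^{-1/2}\sum_i\psi_i(\theta_0)$ and $\theta_t=\theta_0+t/\sqrt n$. Uniformly for bounded $t$,*
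$$\sum_id_\alpha(f_{i,\theta_0},f_{i,\theta_t})=\frac{1+\alpha}2t^T\Psi_nt+o(1),\qquad E\{G_n(\theta_t)-\alpha t^TT_n\}^2=o(1).$$

*Proof.* Let $c$ be either exponent in (C4). Put
$$v_i=f_{i,\theta_t}^c-f_{i,\theta_0}^c,\qquad l_i=cn^{-1/2}t^Tu_{i,\theta_0}f_{i,\theta_0}^c,\qquad z_i=f_{i,\theta_t}^c/f_{i,\theta_0}^c,$$
with $z_i=\infty$ where the denominator vanishes. By (C3) and (C5), $\sum_i\int l_i^2=O(1)$. We first show that, for every bounded measurable $\chi$ on $[0,\infty]$ that is continuous at $1$,
$$\sum_i\int\{\chi(z_i)v_i-\chi(1)l_i\}^2d\mu\to0.\tag{A.4}$$
Since $\sum_i\int(v_i-l_i)^2\to0$, it suffices to treat $\sum_i\int\{\chi(z_i)-\chi(1)\}^2l_i^2$. The contribution of $\{|z_i-1|\le\epsilon\}$ is small when $\epsilon$ is small. On the complement, either $|l_i|>\epsilon f_{i,\theta_0}^c/2$ or $|l_i|\le|v_i-l_i|$. Both contributions tend to zero by (C4), uniformly for bounded $t$. This proves (A.4).

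For $c=(1+\alpha)/2$, the integrand of $d_\alpha$ equals $\chi(z_i)^2v_i^2$, where
$$\chi(z)^2=\frac{z^2-(1+1/\alpha)z^{2\alpha/(1+\alpha)}+1/\alpha}{(z-1)^2}.$$
This function extends continuously to $[0,\infty]$, with value $2/(1+\alpha)$ at $1$. Hence (A.4) gives the first assertion.

For $c=\alpha+1/2$, we have $(f_{i,\theta_t}^\alpha-f_{i,\theta_0}^\alpha)f_{i,\theta_0}^{1/2}=\chi(z_i)v_i$ with $\chi(z)=(z^{\alpha/c}-1)/(z-1)$. This function is bounded, with $\chi(1)=\alpha/c$ and $\chi(\infty)=0$. So (A.4) gives
$$\sum_iE\{\rho_i(\theta_t)-\alpha n^{-1/2}t^T(u_{i,\theta_0}f_{i,\theta_0}^\alpha)(Y_i)\}^2\to0 .$$
The second assertion follows by independence. □

**Lemma A.3.** *Let $|\theta_1-\theta_0|\le M\delta$, and suppose that the closed ball $B(\theta_1,2\delta)$ lies in $\omega$. Consider either of two cases:*

*(a) $q>p-1$, and $D$ is the intersection of $B(\theta_1,\delta)$ with a hyperplane through $\theta_1$;*

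*(b) $q>d$, and $D=B(\theta_1,\delta)$.*

*There are $C,\gamma>0$, independent of $n,\delta,\theta_1$ and $\eta\in(0,1]$, such that*
$$E\sup_D|G_n|\le C\sqrt n\,\delta,\qquad E\sup_{\theta,\theta'\in D,\ |\theta-\theta'|\le\eta\delta}|G_n(\theta)-G_n(\theta')|\le C\sqrt n\,\delta\,\eta^{\gamma/2}.$$

*Proof.* Fix $i$ and $y$. Put $c=\alpha+1/q$, $w=f_i^c$ and $\Gamma_i=(1+|u_i|)w$. Condition (C3) says that $n^{-1}\sum_i\int\Gamma_i^qd\mu\le C$ at every $\theta\in\omega$.

*Step 1.* We find $\gamma_0\in(0,1)$ and a measure $\nu$ on $\omega$, of mass at most $3$ and independent of $i$ and $y$, with the following property. If $W_i=C\delta(\int\Gamma_i^qd\nu)^{1/q}$, then for $\theta,\theta'\in D$,
$$|w(\theta)-w(\theta')|\le W_i(|\theta-\theta'|/\delta)^{\gamma_0},\qquad|w(\theta)-w(\theta_0)|\le W_i.\tag{A.5}$$
It suffices to obtain the first bound with mass at most $2$. The second then follows from (A.3), after adding to $\nu$ the uniform distribution on $[\theta_0,\theta_1]$.

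In case (a), apply (A.1) and (A.3) with $\nu$ uniform on $D$. If $p=1$, the first bound is trivial.

In case (b), let $\tilde w(\theta)=w(\theta)\{\phi_i(y;\theta_1)/\phi_i(y;\theta)\}^c$. The factor multiplying $w$ and its reciprocal are uniformly bounded and uniformly Lipschitz. The argument for (A.3) therefore shows that $\tilde w$ satisfies the segment inequality with $C\Gamma_i$.

By (C2), $\tilde w$ depends only on the projection of $\theta$ onto the row space $\mathcal E$ of $A_i(y)$, and $\dim\mathcal E\le d<q$. Apply (A.1) on each slice $\theta_1+v+(\mathcal E\cap B(0,\delta))$, where $v\perp\mathcal E$ and $|v|\le\delta$. The increments of $\tilde w$ do not depend on $v$. Averaging their $q$-th powers over $v$ gives, for $\theta,\theta'\in D$,
$$|\tilde w(\theta)-\tilde w(\theta')|\le C\delta(|\theta-\theta'|/\delta)^{1-d/q}\big(\operatorname{Av}_{B(\theta_1,2\delta)}\Gamma_i^q\big)^{1/q}.$$
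Moreover,
$$|w(\theta)-w(\theta')|\le C|\tilde w(\theta)-\tilde w(\theta')|+C|\theta-\theta'|\sup_D\tilde w,$$
and $\tilde w(\theta_1)\le\Gamma_i(\theta_1)$. So the first bound in (A.5) holds when $\nu$ is the uniform distribution on $B(\theta_1,2\delta)$ plus a unit mass at $\theta_1$.

*Step 2.* Put $b=\alpha/c\in(0,1)$ and $w_0=w(\theta_0)$. Then $f_i^\alpha=w^b$ and $f_{i,\theta_0}=w_0^{q(1-b)}$. We may assume that $w_0>0$, which holds almost surely at $y=Y_i$. We claim that, with $L_i=Cw_0^{b-1}W_i$ and $\gamma=b\gamma_0$,
$$|\rho_i(\theta)|\le L_i,\qquad|\rho_i(\theta)-\rho_i(\theta')|\le L_i(|\theta-\theta'|/\delta)^\gamma\quad\text{on }D .$$
If $w_0\ge2W_i$, then $w\ge w_0/2$ on $D$, and the mean value theorem proves the claim. Otherwise, use $|x^b-x'^b|\le|x-x'|^b$ together with $W_i^b\le(w_0/2)^{b-1}W_i$.

The negative power of $w_0$ cancels against the true density: $L_i^qf_{i,\theta_0}=CW_i^q$. By Fubini's theorem and (C3), $n^{-1}\sum_iEL_i^q\le C\delta^q$. Hence $\sum_iEL_i^2\le Cn\delta^2$.

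*Step 3.* Symmetrize with independent signs $\varepsilon_i$. Given the data, the process $\sum_i\varepsilon_i\rho_i$ is sub-Gaussian for the metric $\Lambda(|\theta-\theta'|/\delta)^\gamma$, where $\Lambda^2=\sum_iL_i^2$. Dudley's entropy bound ([13], Corollary 2.2.8) bounds its expected modulus of continuity at distance $\eta\delta$ by
$$C\Lambda\int_0^{\eta^\gamma}\sqrt{\ln(e/s)}\,ds\le C\Lambda\eta^{\gamma/2}.$$
Taking expectations proves the second assertion. The first follows from the case $\eta=1$ and the bound $EG_n(\theta_1)^2\le\sum_iEL_i^2$. □

*Proof of Theorem 3.3.* Take
$$F_n(t)=\frac{n\{H_n(\theta_t)-H_n(\theta_0)\}}{1+\alpha},\qquad S_n=\Psi_n,\qquad Z_n=\Psi_n^{-1}T_n .$$
By (A.2) and Lemma A.2, $\Delta_n(t)=t^TT_n-G_n(\theta_t)/\alpha+o(1)$ uniformly for bounded $t$. By the same lemma, this tends to zero in probability at each $t$.

Apply Lemma A.3 with $\delta=M/\sqrt n$, together with a finite net. If $q>p-1$, the convergence is uniform on compact subsets of hyperplanes. If $q>d$, it is uniform on all compact sets. In both cases Lemma A.1(b) gives the expansion in (2.2). The normal limit follows from (C4), (C5) and the Lindeberg–Feller theorem. This proves (i).

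For (ii), we have for every $\delta>0$
$$E\sup\{|G_n(\theta)|:\theta\in K,\ |\theta-\theta_0|\le\delta\}\le C\sqrt n\,\delta .$$
For small $\delta$ this is Lemma A.3(b). For the remaining $\delta$, cover $K$ by finitely many balls of a fixed small radius and apply that lemma to each.

By (A.2) and (3.1), a minimizer satisfies $c_Kn|\hat\theta_n-\theta_0|^2\le(1+1/\alpha)G_n(\hat\theta_n)$. Put $\hat t_n=\sqrt n(\hat\theta_n-\theta_0)$. Markov's inequality gives $P(2^{j-1}<|\hat t_n|\le2^j)\le C2^{-j}$, so $\hat t_n=O_P(1)$. With probability tending to one, $F_n(\hat t_n)\le F_n(Z_n)$. Uniform convergence of $\Delta_n$ on compact sets then gives $Q_n(\hat t_n)=o_P(1)$, that is, $\hat t_n-Z_n=o_P(1)$. □

In a fixed i.i.d. model, Lemma A.2 gives $d_\alpha(f_{\theta_0},f_{\theta_0+h})=\frac{1+\alpha}2h^T\Psi h+o(|h|^2)$. Together with continuity and identifiability, this proves (3.1) on every compact $K\subset\omega$.

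*Proof of Corollary 3.4.* We first record a general criterion. If the integral in (A.3) is finite, then $f_i^c$ is absolutely continuous along the segment. Its derivative in the direction $h$ of the segment is $c\,h^Tu_if_i^c$ almost everywhere, including on its zero set. By Jensen's inequality and Fubini's theorem, the first limit in (C4) therefore follows from
$$\sup_{|\theta-\theta_0|\le M/\sqrt n}\frac1n\sum_i\int|u_{i,\theta}f_{i,\theta}^c-u_{i,\theta_0}f_{i,\theta_0}^c|^2d\mu\to0.\tag{A.6}$$

We verify (A.6) by the argument of Hájek [6]; see also [12, Lemma 7.6]. As $\theta\to\theta_0$, the functions $u_\theta f_\theta^c$ converge almost everywhere on $\{f_{\theta_0}>0\}$, and their $L^2$ norms converge. Fatou's lemma shows that their norms on $\{f_{\theta_0}=0\}$ tend to zero. The Riesz–Scheffé lemma then gives convergence in $L^2$.

The second limit in (C4) follows by dominated convergence. The first limit, with $c=\alpha+1/2$, bounds $\int f_\theta^{1+2\alpha}d\mu$ near $\theta_0$. So (C3) holds with $q=2$ after shrinking $\omega$. A null vector of $\Psi$ would be a null vector of $\Omega$, so (C5) holds. Since $\min(d,p-1)\le1$, Theorem 3.3(i) applies. □

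### A.4. Proof of Theorem 4.1

Start with the multinomial model on $p+1$ cells, parametrized by the first $p$ cell probabilities $\pi$. Let $\psi^0$ be its estimating function, and let $\hat\pi_j$ be the observed frequencies. At a root, the numbers $\pi_j^{\alpha-1}(\pi_j-\hat\pi_j)$, $1\le j\le p+1$, are all equal. Since $\sum_j(\pi_j-\hat\pi_j)=0$, they all vanish. Thus $\hat\pi$ is the only possible root.

Choose $\theta^g$ in the open simplex with irrational coordinates. Let $\Theta=\theta^g+(-c,c)^p$, where $c$ is so small that $\theta^g+[-3c,3c]^p$ lies in the open simplex. Put $m=p-1\ge2$ and $\theta'=(\theta_1,\dots,\theta_m)$.

There is a smooth function $w_n(\theta')$ with values in $[0,1]$ and with three properties:

- it equals $1$ at every point of $n^{-1}\mathbb Z^m\cap[0,1]^m$;
- it vanishes near $(\theta^g)'$;
- $\int(w_n+|\nabla w_n|)^md\theta'\le e^{-n}$.

To construct it, let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Place the bump $\chi(\ln|x|/\ln\epsilon)$ at each lattice point. The bump is supported in $|x|\le\epsilon$, and the $m$-th power of its gradient has integral $O(|\ln\epsilon|^{1-m})$. A sufficiently small $\epsilon$ gives all three properties.

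Let the $n$-th model have cell probabilities $\pi_n(\theta)=(\theta',\theta_p+2c\,w_n(\theta'))$. This map is smooth and injective, and its Jacobian determinant is $1$. The estimating function is $\psi(\theta)=D\pi_n(\theta)^T\psi^0(\pi_n(\theta))$. It satisfies
$$\psi(\theta^g)=\psi^0(\theta^g),\qquad|\psi(\theta)-\psi^0(\theta)|\le C(w_n+|\nabla w_n|).$$
The ordinary multinomial model satisfies (B1)–(B5) with $r_i=0$. The volume of $\omega_{n,M}$ is of order $n^{-p/2}$, so the perturbation contributes exponentially small terms to (B3) and (B4) when $q=m$. Hence the new models satisfy (B1)–(B5) with $q=p-1$.

Any root satisfies $\pi_n(\theta)=\hat\pi$. Then $\theta'$ is a lattice point, and so $\theta_p=\hat\pi_p-2c$. With probability tending to one, this point lies outside $\Theta$. □

### A.5. Proof of Theorem 4.2

Let $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, where $m\ge2$.

**Lemma A.4.** *There are constants $c_0>0$ and $C_b<\infty$, $b\ge0$, with the following property. For every $R\ge1$ there is a smooth function $w\ge c_0$ on $\mathbb T^m$, with $\int w^{1/\alpha}=1$, such that:*

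*(a) at every point, $w\ge R$ or $\lambda_{\max}(\nabla^2w)\ge R$;*

*(b) $\max w\ge R$, and the maximum is attained on a lattice of mesh at most $1/R$;*

*(c) $\int(1+|\nabla w(v)|)^mw(v+h)^bdv\le C_b$ for all $h\in\mathbb T^m$ and $b\ge0$.*

*Proof.* Put $\tau(z)=\sum_{j\le m}\sin^2z_j$, $C_0=(m+1)e^{10}$ and $\ell(x)=\ln(C_0/x)$. For $0<\epsilon<1/10$ and a positive integer $N$, define
$$W(z)=\ln\ell(\tau(z)+\epsilon),\qquad w(v)=c\{1+N^{-1}W(\pi Nv)\},$$
where $c$ is chosen so that $\int w^{1/\alpha}=1$.

On $(0,m+1]$ we have $\ell\ge10$, and $\sqrt x\,\ell(x)$ is increasing. Since $|\nabla\tau|\le2\sqrt\tau$,
$$1+|\nabla W|\le A(\tau):=1+\frac2{\sqrt\tau\,\ell(\tau)},\qquad1\le1+W\le B(\tau):=1+\ln\ell(\tau).$$
The function $A(\tau)^mB(\tau)^b$ is integrable over a period for every $b$. Indeed, near a zero of $\tau$ this reduces to
$$\int_0^{1/10}\frac{(\ln\ln(1/r))^b}{r\,(\ln(1/r))^m}\,dr<\infty,$$
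which holds because $m\ge2$. The map $v\mapsto Nv$ preserves measure on $\mathbb T^m$. Hence $c_0\le c\le1$, with $c_0>0$ independent of $N$ and $\epsilon$. Since $A$ and $B$ are decreasing,
$$A(\tau)^mB(\tau')^b\le A(\tau)^mB(\tau)^b+A(\tau')^mB(\tau')^b .$$
This proves (c) uniformly in $N$ and $\epsilon$.

Suppose that $\tau(z)>9\epsilon$ and that no $\cos z_j$ vanishes. Let $x=\tau+\epsilon$ and $a=(\tan z_j)_j$. Then $a^T\nabla\tau=2\tau$, $a^T\nabla^2\tau\,a=4\tau-2|a|^2$ and $|a|^2\ge\tau$. Therefore
$$a^T\nabla^2W\,a=\frac1{x\ell(x)}\Big\{\frac{4\tau^2}x\Big(1-\frac1{\ell(x)}\Big)-4\tau+2|a|^2\Big\}\ge\frac{2|a|^2-\tau}{x\ell(x)}\ge\frac{|a|^2}{C_0}.$$
By continuity, $\lambda_{\max}(\nabla^2W)\ge1/C_0$ throughout $\{\tau>9\epsilon\}$. On the complement, $W\ge\ln\ell(10\epsilon)$.

Choose $N\ge R$ with $c_0\pi^2N/C_0\ge R$. Then choose $\epsilon$ with $c_0N^{-1}\ln\ell(10\epsilon)\ge R$. This gives (a). It also gives (b), because $w$ is maximal on $N^{-1}\mathbb Z^m$. □

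*The model.* Define $w_1,w_2,\dots$ recursively. Put $T_k=k^2(1+\max_{j<k}\|w_j\|_{C^2})$, with $T_1=1$, and take $w_k$ from Lemma A.4 with $R=kT_k$.

The sample space is $\{0,1\}^p\times\mathbb N\times\mathbb T^m$. Let $\mu$ be the product of counting measure, the probability weights $1/\{k(k+1)\}$, and Lebesgue measure. With $\theta'=(\theta_1,\dots,\theta_m)$, define
$$f(x,k,v;\theta)=\phi(x;\theta)\,w_k(v-\theta')^{1/\alpha},\qquad\phi(x;\theta)=\prod_{j=1}^p\theta_j^{x_j}(1-\theta_j)^{1-x_j}.$$
The marginal law of $x$ identifies $\theta$. Also $\int f_\theta^{1+\alpha}d\mu$ is a finite constant times $\sum_x\phi(x;\theta)^{1+\alpha}$.

*Proof of (i).* Conditions (C1) and (C2) hold with $\omega=\Theta$ and $d=m$. We have $|u_\theta|\le C(1+|\nabla w_k(v-\theta')|)$, so (C3) with $q=m$ follows from Lemma A.4(c).

For all $b,b'\ge0$, the map $\theta\mapsto u_\theta f_\theta^bf_{\theta_0}^{b'}$ is continuous into $L^m(\mu)$. To see this, note that continuity is clear on each slice with $k$ fixed. Lemma A.4(c) bounds the norms on these slices uniformly in $k$ and $\theta$, so dominated convergence applies to the sum over $k$. As $\mu$ is finite, the map is also continuous into $L^2(\mu)$.

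This gives (A.6), and hence (C4). Since $\psi_i(\theta)=\int u_\theta f_\theta^{1+\alpha}d\mu-(u_\theta f_\theta^\alpha)(Y_i)$, it also gives (B2), (B5), and (B4) with $r_i=0$ and a supremum over $\theta$. The cases $(b,b')=(\alpha,0)$ and $(1,0)$ give
$$E\psi_i(\theta)=\int u_\theta f_\theta^\alpha(f_\theta-f_{\theta_0})d\mu=\Psi(\theta-\theta_0)+o(|\theta-\theta_0|),$$
which is the uniform form of (B3).

Suppose that $a^Tu_{\theta_0}f_{\theta_0}^\alpha$ is constant. Since $Eu_{\theta_0}=0$, the constant is zero. Changing $x_j$ alone then shows that $a_j=0$. Thus $\Omega$ and $\Psi$ are nonsingular, and (B1) and (C5) hold.

*A dominating observation.* The probability that all observed labels $k$ are below $n^{3/4}$ tends to zero. The probability that two observations share a label of at least $n^{3/4}$ is at most $n^2\sum_{k\ge n^{3/4}}k^{-4}\to0$. So, with probability tending to one, the largest label $k$ belongs to a single observation $(x,k,v)$ and satisfies $k^2\ge n$. On this event,
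$$-\frac{\alpha n}{1+\alpha}H_n(\theta)=P(\theta)w(\theta)+J(\theta),\qquad\|J\|_{C^2(\Theta)}\le CT_k,\tag{A.7}$$
where $P=\phi(x;\cdot)^\alpha$ and $w(\theta)=w_k(v-\theta')$. The norm $\|P\|_{C^2(\Theta)}$ is bounded, while $P$ and all $|\partial_jP|$ are bounded away from zero.

*Proof of (ii).* Let $K$ be a compact neighbourhood of $\theta_0$. By Lemma A.4(b), for large $k$ there is $\theta^*\in K$ with $w(\theta^*)=\max w\ge kT_k$ and $P(\theta^*)\ge P(\theta_0)+c_1$. Here $c_1>0$ does not depend on $n$ or on the sample. If $\hat\theta$ minimizes $H_n$ over $K$, then (A.7) gives
$$P(\hat\theta)\max w\ge P(\theta^*)\max w-CT_k .$$
Thus $P(\hat\theta)\ge P(\theta_0)+c_1-C/k$, and $\hat\theta$ stays a fixed distance from $\theta_0$.

*Proof of (iii).* Here $\partial_pw=0$. A local minimum of $H_n$ is a local maximum of $Pw+J$. At such a point, the equation $w\,\partial_pP+\partial_pJ=0$ gives $w\le CT_k$. The remaining first-order equations then give $|\nabla w|\le CT_k$. The second-order condition
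$$P\nabla^2w+\nabla P\nabla w^T+\nabla w\nabla P^T+w\nabla^2P+\nabla^2J\preceq0$$
gives $\lambda_{\max}(\nabla^2w)\le CT_k$. For large $k$, these bounds contradict Lemma A.4(a) with $R=kT_k$. □

### A.6. Proof of Proposition 4.3

On $[-1,1]$ with Lebesgue measure, put
$$s_i(y)=\operatorname{sign}(y)\sqrt i\,I(|y|\le1/(2i)),\qquad t(y)=\operatorname{sign}(y)\,I(|y|>1/2).$$
For each $i$ these two functions are odd and orthonormal. For $\theta\in(-1/5,1/5)^2$, define the positive densities
$$f_i(y;\theta)=\frac{1+|s_i(y)|}{2+i^{-1/2}}+\theta_1s_i(y)+(\theta_2-\theta_1^2)\,t(y).$$
Let $g_i$ be a positive even density giving mass $i^{-3/4}/2$ to each of the sets $\{|y|\le1/(2i)\}$ and $\{|y|>1/2\}$. For $\alpha=1$, up to terms free of $\theta$,
$$V_i(y;\theta)=\theta_1^2+(\theta_2-\theta_1^2)^2-2\theta_1s_i(y)-2(\theta_2-\theta_1^2)\,t(y).$$

We check the hypotheses of [3]. The support is common, and $f_i$ and $V_i$ are polynomials in $\theta$, so (A1)–(A3) hold. Every observation has best fitting parameter $0$, and $E\nabla\psi_i(0)=I_2$, which gives (A4). The second and third derivatives of $V_i$ are uniformly bounded, and $E|s_i(Y_i)|^{3/2}=1/2$. This gives (A5) and (A6). The matrix $\Omega_n$ is diagonal, with entries of orders $n^{1/4}$ and $n^{-3/4}$. Hence $\max_i|n^{-1/2}\Omega_n^{-1/2}\psi_i(0)|=O(n^{-1/8})$, which gives (A7).

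Let $\bar s$ and $\bar t$ be the averages of $s_i(Y_i)$ and $t(Y_i)$. The only possible root is $(\bar s,\bar t+\bar s^2)$, and it lies in $\Theta$ with probability tending to one. Both $n^{3/8}\bar s$ and $n^{7/8}\bar t$ have nondegenerate normal limits. The standardization multiplies the second coordinate of the root by a factor of order $n^{7/8}$, and $n^{7/8}\bar s^2\to\infty$ in probability. □

### A.7. Proof of Theorem 5.1

By equivariance we may assume that $\beta=0$, $\sigma=1$ and $X^TX=nI$. This changes the standardized estimator only by a nonrandom orthogonal matrix. Then $n^{-1}\sum_i|x_i|^2=p-1$ and $\max_i|x_i|^2=nh_n$.

Use the parameter $\vartheta=(b,\tau)=(\beta/\sigma,1/\sigma)$, with true value $\vartheta_0=(0,1)$. The delta method transfers the result back to $(\beta,\sigma)$. Let $\omega$ be a small ball around $\vartheta_0$. With $z=\tau y-x_i^Tb$,
$$f_i(y;\vartheta)=\tau f(z),\qquad u_{i,\vartheta}(y)=\big(x_i\varphi(z),\ \tau^{-1}\{1-(z+x_i^Tb)\varphi(z)\}\big).$$
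So (C1) holds, and (C2) holds with $\phi_i=\tau$ and $d=1$.

By (5.1), $f^{(1+\alpha)/2}$ has a square-integrable derivative and is therefore uniformly continuous. Since $f$ is integrable, it is bounded and vanishes at infinity. Thus $f^c$, $\varphi f^c$ and $z\varphi f^c$ lie in $L^2(\mathbb R)$ for both exponents $c$ in (C4). This gives (C3) with $q=2$.

Translations and dilations act continuously on $L^2(\mathbb R)$, and $\max_i|x_i^Tb|\to0$ uniformly for $|b|\le M/\sqrt n$. The $i$-th integral in (A.6) is therefore $(1+|x_i|^2)\,o(1)$, uniformly in $i$, so (A.6) holds. The second limit in (C4) follows from $\max_i|x_i|=o(\sqrt n)$ and dominated convergence.

For (C5), put $\xi=(\varphi,1-z\varphi)^T$, $\mathcal J=\int\xi\xi^Tf^{1+\alpha}$ and $\mathcal K=\operatorname{Var}\{(\xi f^\alpha)(e_1)\}$. For $a=(a_1,a_2)\in\mathbb R^{p-1}\times\mathbb R$,
$$a^T\Omega_na=\frac1n\sum_i(x_i^Ta_1,a_2)\,\mathcal K\,(x_i^Ta_1,a_2)^T .$$
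The same formula relates $\Psi_n$ to $\mathcal J$. A null vector of $\mathcal J$ is a null vector of $\mathcal K$, so it suffices to show that $\mathcal K$ is nonsingular.

Suppose that $\mathcal K$ has a null vector $(v_1,v_2)\ne0$. On a component of $\{f>0\}$, the function $\rho=f^\alpha$ then satisfies
$$(v_2z-v_1)\rho'+\alpha v_2\rho=\text{constant}\quad\text{almost everywhere.}$$
If $v_2=0$, then $\rho$ is affine. Otherwise $\rho=c_1+c_\pm|z-z_0|^{-\alpha}$ on either side of $z_0=v_1/v_2$, and boundedness forces $c_\pm=0$ if $z_0$ lies in the component. In every case $\rho$ is monotone on the component. This is impossible, because $\rho$ is positive there and tends to zero at both ends. So (C5) holds, and Theorem 3.3(i) proves (i).

For (ii), put $I_0=\int f^{1+\alpha}$. Then
$$H_n(\vartheta)=\tau^\alpha\Big\{I_0-\frac{1+\alpha}{\alpha n}\sum_if^\alpha(\tau e_i-x_i^Tb)\Big\}.$$
The function $f^\alpha$ is a uniform limit of step functions, and half-spaces in $(x,e)$ form a Vapnik–Chervonenkis class. By symmetrization, the expression in braces differs from its mean by $o_P(1)$, uniformly over all $(b,\tau)$.

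We have $H_n(\vartheta_0)\to-I_0/\alpha<0$ in probability, and $|H_n|\le C\tau^\alpha$. Also $\sup_sEf^\alpha(\tau e_1-s)\to0$ as $\tau\to\infty$. Hence there is a fixed $T>1$ such that, with probability tending to one, $H_n(\vartheta)>H_n(\vartheta_0)$ whenever $\tau\notin[1/T,T]$.

For $\tau\in[1/T,T]$ and $s\in\mathbb R$, there is $c_2>0$ with
$$d_\alpha\big(f,\tau f(\tau\cdot-s)\big)\ge c_2\min\{1,s^2+(\tau-1)^2\}.$$
Near $(s,\tau)=(0,1)$ this follows from Lemma A.2, applied to the design $x_i=1$. Elsewhere the divergence is continuous and positive, and it tends to $\tau^\alpha I_0+I_0/\alpha$ as $|s|\to\infty$, uniformly in $\tau$.

Now take $s=x_i^Tb$. The $x_i$ are bounded, $X^TX=nI$, and $\min(1,r)\ge r/(1+r)$. Therefore, for $\tau\in[1/T,T]$,
$$EH_n(\vartheta)-EH_n(\vartheta_0)=\frac1n\sum_id_\alpha(f_{i,\vartheta_0},f_{i,\vartheta})\ge\frac{c_2|\vartheta-\vartheta_0|^2}{1+C|\vartheta-\vartheta_0|^2}.$$
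This gives (3.1) on a small closed ball $K$ around $\vartheta_0$. Together with the uniform convergence above, it also shows that, with probability tending to one, $H_n>H_n(\vartheta_0)$ outside $K$. On that event, global minimizers exist and coincide with the minimizers over $K$. Theorem 3.3(ii), with $q=2>d=1$, completes the proof. □

## References

[1] Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, **85**, 549–559.

[2] Gehring, F. W. (1962). Rings and quasiconformal mappings in space. *Trans. Amer. Math. Soc.*, **103**, 353–393.

[3] Ghosh, A. and Basu, A. (2013). Robust estimation for independent non-homogeneous observations using density power divergence with applications to linear regression. *Electron. J. Stat.*, **7**, 2420–2456.

[4] Ghosh, A. and Basu, A. (2016). Robust estimation in generalized linear models: the density power divergence approach. *TEST*, **25**, 269–290.

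[5] Goswami, U. and Mondal, S. (2026). Adaptive LASSO penalized minimum density power divergence estimation through least squares approximation in panel data models. arXiv:2609.34266.

[6] Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, **1**, 175–194.

[7] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

[8] Jain, N. C. and Marcus, M. B. (1975). Central limit theorems for $C(S)$-valued random variables. *J. Funct. Anal.*, **19**, 216–231.

[9] Juárez, S. F. and Schucany, W. R. (2006). A note on the asymptotic distribution of the minimum density power divergence estimator. *IMS Lecture Notes–Monograph Series*, **49**, 334–339.

[10] Le Cam, L. (1970). On the assumptions used to prove asymptotic normality of maximum likelihood estimates. *Ann. Math. Statist.*, **41**, 802–828.

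[11] Manfredi, J. J. (1994). Weakly monotone functions. *J. Geom. Anal.*, **4**, 393–402.

[12] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

[13] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
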